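# Minimax Estimation of Survey Means by Matrix Completion under Item Nonresponse and a Question Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion has been proposed for estimating the population means of all items in a long survey. We determine, up to logarithmic factors, the best accuracy that this approach or any other can reach. The population is a fixed bounded matrix with $L$ items, within mean squared distance $\sigma^2$ of a matrix whose normalized squared nuclear norm is at most $\rho$. A survey may contact $n$ units and ask $\bar nL$ questions in total, chosen sequentially. Each question is answered independently with probability $p$. When $2/p\le\bar n\le n$ and the sampling fraction is at most one percent, the minimax mean squared error per item is, up to logarithms,

$$
\frac1n+\frac{\sqrt{\phi(n)}}{np}+\frac{\sigma^2+\phi(\bar n)}{\bar np},
\qquad
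\phi(x)=\min\Big\{1,\frac\rho p\Big(\frac1x+\frac1L\Big)\Big\}.
$$

For questionnaires fixed in advance, the lower bound holds with $\sqrt{\phi(\bar n)}$ in place of $\phi(\bar n)$. The rate is attained by a polynomial-time procedure that needs no incoherence condition and no knowledge of $\rho$ or $\sigma$. It is exactly unbiased when the response probabilities are known. The upper bound extends to informative sampling with inclusion probabilities bounded below by a multiple of the sampling fraction. It also extends to unknown logistic response models of fixed dimension whose probabilities have a known common order.

## 1 Introduction

Large surveys serve many purposes, and one sample must support estimates for hundreds of items. The resulting data matrix is rarely complete. Some questions are asked and not answered, and others are left out to shorten the interview. For the 2015–2016 questionnaire data of the National Health and Nutrition Examination Survey, Mao, Wang and Yang (2019) report an average missingness rate of about 0.62.

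Those authors proposed completing the matrix with a nuclear norm penalty and inserting the result into a doubly robust estimator. For $n$ units, $L\le n$ items, rank $r$ and response probabilities bounded away from zero, they bounded the average squared error of the $L$ estimated means by $O_p(rL^{-1}\log n)$. Their simulations show a clear gain over inverse probability weighting. The bound does not explain this gain, since it does not decrease with $n$. The underlying question is how much low-rank structure can compensate for answers that are never obtained.

Existing work approaches this question from two sides. The first takes the pattern of missing cells as given. Mao, Wang, Wang and Yang (2024) treat mixed data types under complex sampling. Abadie, Agarwal, Dwivedi and Shah (2024) establish normal limits for doubly robust estimators, given suitable completion rates. The second side chooses the pattern. It includes split questionnaire designs (Raghunathan and Grizzle, 1995; Chipperfield and Steel, 2009) and the related allocation problem of Croci, Willcox and Wright (2023). There, optimal allocation requires the covariance matrix of the items as an input. We know of no result on either side that gives the minimax error for an unknown, approximately low-rank population in terms of the numbers of respondents and questions and the response rate.

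We show that, up to logarithmic factors, this error is

$$
\Psi=\frac1n+\frac{\sqrt{\phi(n)}}{np}+\frac{\sigma^2+\phi(\bar n)}{\bar np},
\qquad
\phi(x)=\min\Big\{1,\frac\rho p\Big(\frac1x+\frac1L\Big)\Big\}.
\tag{1}
$$

Here $m=\bar nL$ is the number of questions, $p$ is the response probability, $\rho$ is an effective rank defined through the nuclear norm, and $\sigma^2$ is the residual mean square. The result assumes bounded answers, independent nonresponse, $2/p\le\bar n\le n$ and a small sampling fraction. For comparison, weighting alone guarantees an error of order $1/(\bar np)$.

Formula (1) has three consequences, each up to logarithms.

First, it identifies when nonresponse is harmless. If every sampled unit is asked everything, the complete-data rate $1/n$ is attainable exactly when $p$ is at least of order $\sigma^2+\min[1,\{\rho/\min(n,L)\}^{1/3}]$.

Second, sequential questioning squares the gain from matrix completion. With enough respondents, the error of weighting can be multiplied by $\sigma^2+\phi(\bar n)$. No split questionnaire fixed in advance achieves a factor below $\sigma^2+\sqrt{\phi(\bar n)}$.

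Third, nonresponse costs more than the answers it removes. With enough respondents, $\sigma=0$, $m\ge L^2$ and $\rho\le pL$, the error is $\rho/(p^2m)$, although $pm$ answers are collected on average.

Section 2 describes the model and the procedure. Section 3 states the upper and lower bounds, and Section 4 discusses their limitations. All proofs are in the Supplementary Materials at the end.

## 2 Basic Setup

### 2.1 Notation, Assumption and Model

The population is a fixed matrix $\mathbf Y=(y_{ij})\in[-1,1]^{N\times L}$. The target is $\boldsymbol\theta=(\theta_1,\dots,\theta_L)$, where $\theta_j=N^{-1}\sum_i y_{ij}$, and the loss is $L^{-1}\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2$.

Write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. For $\rho\ge1$ and $0\le\sigma\le1$, let $\mathcal Y(\rho,\sigma)$ consist of the populations for which some matrix $\mathbf A$ satisfies

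$$
\|\mathbf A\|_*^2\le\rho NL,\qquad \|\mathbf Y-\mathbf A\|_F^2\le\sigma^2NL. \tag{2}
$$

A matrix of rank $r$ with entries in $[-1,1]$ satisfies the first inequality with $\rho=r$. Thus (2) covers bounded realizations of the low-rank-plus-noise model of Mao, Wang and Yang (2019). The residuals here need not be independent or centered.

Asking cell $(i,j)$ reveals a response indicator $r_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, and reveals $y_{ij}$ if $r_{ij}=1$. A cell can be asked only once, so a refusal is final. A *strategy* asks at most $m$ cells, lying in at most $n$ rows, and returns an estimate. Each choice may be randomized and may depend on earlier outcomes. A strategy is *nonadaptive* if all its cells are selected before any is asked. We put $\bar n=m/L$.

Our procedure starts from a probability sample $U_0$ of size $n$ with inclusion probabilities $\pi_i$. Its benchmark is the Horvitz–Thompson estimator that complete data would give,

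$$
\widehat\theta_{j,HT}=N^{-1}\sum_{i\in U_0}y_{ij}/\pi_i .
$$

### 2.2 Non-recoverability of Individual Entries

Condition (2) allows a minority of items or respondents to be unrelated to the rest. A refused answer in such a row or column cannot be reconstructed, however the other questions are chosen. Accurate recovery of the whole matrix is therefore too much to require.

We seek accurate predictions only for the cells that are *not asked*. The difficult cells are asked while the sample is still large, and their nonresponse is corrected there by weighting. The remaining cells can then be corrected on a smaller subsample.

### 2.3 Prediction of the Unasked Cells

The basic operation is a *sweep*. It acts on an $n'\times L$ matrix $\mathbf Y'$ with entries in $[-1,1]$, and has an integer parameter $\kappa\ge4$. Call a cell *open* if it has not been asked before the sweep. Put

$$
D=n'+L,\qquad
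\mathcal T=\{2^l\sqrt{n'L}:\ l=0,\dots,\lceil\tfrac12\log_2L\rceil\}.
$$

At first all open cells are *waiting*. The sweep runs in rounds until no cell is waiting. A round that begins with $h$ waiting cells sets

$$
b=\lceil h/\kappa\rceil,\qquad \omega=4|\mathcal T|D/h,\qquad
\boldsymbol\Theta_\tau=\mathbf 0\in\mathbb R^{D\times D}\quad(\tau\in\mathcal T).
$$

It repeats the following steps while more than $h/2$ cells are waiting.

1. Compute $\mathbf P_\tau=\exp(\boldsymbol\Theta_\tau)/\operatorname{tr}\exp(\boldsymbol\Theta_\tau)$. Define forecasts and scores by
$$
u_{\tau,ij}=2\tau(\mathbf P_\tau)_{i,n'+j},\qquad
w_{ij}=\sum_{\tau\in\mathcal T}\{(\mathbf P_\tau)_{ii}+(\mathbf P_\tau)_{n'+j,n'+j}\}.
$$

2. Remove the $b$ waiting cells with the smallest scores. Give each a prediction $f_{ij}$ by clipping its forecasts to $[-1,1]$ and averaging them with weights proportional to $\exp(-Q_\tau/8)$. Here $Q_\tau$ is the total squared error that the clipped $\tau$th forecast has incurred on the answers received so far in this round.

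3. Ask one of these $b$ cells, chosen uniformly. If it is cell $(i,j)$ and is answered, subtract $(u_{\tau,ij}-y'_{ij})/(2\tau\omega)$ from entries $(i,n'+j)$ and $(n'+j,i)$ of $\boldsymbol\Theta_\tau$, for each $\tau$.

Cells with high scores are postponed, and once a round begins with $h\le\kappa$, every remaining cell is asked. A round asks at most $\kappa$ questions. For $n'\le n$ there are at most $J=\lfloor\log_2(nL)\rfloor+1$ rounds.

### 2.4 Comparison with Passive and Adaptive Matrix Completion

With passively observed entries, the entrywise error under a nuclear norm constraint has the order $\sqrt{\phi(n)}$ (Chatterjee, 2015). This makes the middle term of (1) a natural upper bound. Its necessity requires a separate argument, because column means can be much easier to estimate than entries.

Adaptive completion methods (Krishnamurthy and Singh, 2013; Chen, Bhojanapalli, Sanghavi and Ward, 2015) assume that every requested entry is returned. Their guarantees use incoherence on one side of the matrix or information about leverage scores.

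The update in Step 3 is the matrix exponentiated gradient rule of Tsuda, Rätsch and Warmuth (2005), applied to matrix prediction by Hazan, Kale and Shalev-Shwartz (2012). Letting the current iterate decide which entry to read goes back at least to Clarkson, Hazan and Woodruff (2012). Here the order of the cells is chosen to give a fast rate on the unasked cells despite refusals.

### 2.5 Estimation of $\theta_j$

We first describe the estimator for equal inclusion probabilities. Let $n_0=n$ and

$$
n_{s+1}=\max(\lfloor\bar n/2\rfloor,\lceil n_s/2\rceil),
$$

stopping at the first $K$ with $n_K=\lfloor\bar n/2\rfloor$. Put $\kappa=\lfloor m/(2JK)\rfloor$.

In wave $s=0,\dots,K-1$, sweep the rows $U_s$ to obtain predictions $f^{(s)}_{ij}$. Then draw a simple random subsample $U_{s+1}\subset U_s$ of size $n_{s+1}$. In wave $K$, ask every cell of $U_K$ that is still unasked. At most $KJ\kappa+n_KL\le m$ questions are used. If $\kappa<4$, the sweeps ask nothing and predict zero.

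A cell asked in wave $s$ receives the permanent value

$$
z_{ij}=c_{ij}+\frac{r_{ij}}{p_{ij}}(y_{ij}-c_{ij}),\qquad
c_{ij}=f_{ij}^{(\max(s-1,0))}. \tag{3}
$$

The value $c_{ij}$ is always fixed before the cell is asked. For $i\in U_s$, let $\widehat y^{(s)}_{ij}=z_{ij}$ if the cell has been asked by the end of wave $s$, and $\widehat y^{(s)}_{ij}=f^{(s)}_{ij}$ otherwise. The estimator is

$$
\widehat\theta_j=\frac1n\sum_{i\in U_0}\widehat y^{(0)}_{ij}
+\sum_{s=1}^K\frac1{n_s}\sum_{i\in U_s}\big(\widehat y^{(s)}_{ij}-\widehat y^{(s-1)}_{ij}\big). \tag{4}
$$

For unequal probabilities with $\pi_i\ge n/(c_\pi N)$, multiply row $i$ by $v_i=n/(c_\pi N\pi_i)\le1$, apply the same procedure, and multiply (4) by $c_\pi$. Each question requires $|\mathcal T|$ matrix exponentials and one sort, so the number of arithmetic operations is polynomial in $n$ and $L$.

Formula (3) is the augmentation of Robins, Rotnitzky and Zhao (1994); see Lee and Ma (2024) for its combination with online learning. The telescoping form (4) comes from multi-phase sampling (Neyman, 1938) and multilevel Monte Carlo (Heinrich, 2001).

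## 3 Theoretical Properties

All results hold in finite samples. The letters $c$ and $C$ denote positive absolute constants, and $\ell=\log(nL)$. We use the following conditions.

- **C1.** $\mathbf Y\in\mathcal Y(\rho,\sigma)$.
- **C2.** The sample $U_0$ has fixed size $n$, and $\pi_i\ge n/(c_\pi N)$ for all $i$.
- **C3.** The $r_{ij}$ are mutually independent and independent of all sampling randomization, with $p\le p_{ij}\le\chi p$.
- **C4.** $2/p\le\bar n\le n$.
- **C5.** There are covariates $\mathbf x_i\in\mathbb R^d$, observed on $U_0$, such that $\operatorname{logit}p_{ij}=(1,\mathbf x_i^{\rm T})\boldsymbol\gamma_j$. Moreover, $p_{ij}\le1-p$, and $p$ and $\chi$ are known.

Condition C2 permits stratification, clustering and inclusion probabilities that depend on $\mathbf Y$. In C3, known probabilities can be reduced to the case $\chi=1$ by discarding answers at random. Condition C4 requires a budget that yields two answers per item on average and does not exceed the number of sampled cells. Condition C5 is the response model of Mao, Wang and Yang (2019), with known bounds on the probabilities. It is used only in Theorem 2.

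Define

$$
B=\ell\,\frac{\sqrt{\phi(n)}}{np}+\frac{\chi\sigma^2+\ell^6\phi(\bar n)}{\bar np}.
$$

**Theorem 1.** *Assume C1–C4, with known $p_{ij}$. The estimator (4) satisfies $E(\widehat{\boldsymbol\theta}\mid U_0)=\widehat{\boldsymbol\theta}_{HT}$, so it is exactly unbiased, and*

$$
\frac1LE\|\widehat{\boldsymbol\theta}-\widehat{\boldsymbol\theta}_{HT}\|^2\le Cc_\pi^2B.
$$

The procedure uses neither $\rho$ nor $\sigma$. The bound therefore holds for the most favorable decomposition (2).

Unknown response probabilities can be learned during the survey. Let $\mathcal K$ be the set of vectors $\{(1,\mathbf x_i^{\rm T})\boldsymbol\gamma\}_{i\in U_0}$ whose logistic transforms all lie in $[p,\min(\chi p,1-p)]$. This is a compact convex set of dimension at most $d+1$. Give it the uniform prior within its affine hull. Just before cell $(i,j)$ is asked, let $\widehat p_{ij}$ be the posterior mean of its response probability, given the earlier response indicators in column $j$.

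**Theorem 2.** *Assume C1–C5, and replace $p_{ij}$ by $\widehat p_{ij}$ in (3). Then*

$$
\frac1LE\|\widehat{\boldsymbol\theta}-\widehat{\boldsymbol\theta}_{HT}\|^2\le Cc_\pi^2\chi(d+1)\log(n)\,B.
$$

For fixed $d$ and $\chi$, fitting all $L$ response models thus costs one logarithm. Exact unbiasedness is not claimed in this case.

Now let $p_{ij}=p$ for all cells. Let $\mathcal R$ be the infimum, over all strategies, of the maximum expected loss on $\mathcal Y(\rho,\sigma)$. Let $\mathcal R_{\rm fix}$ be the same infimum over nonadaptive strategies. Biased estimators are allowed in both.

**Theorem 3.** *Assume C3 with $p_{ij}=p$, C4 and $N\ge100n$. With $\Psi$ as in (1),*

$$
\frac{c\,\Psi}{\log^2(NL)}\le\mathcal R\le C\,\Psi\log^6(nL),
\qquad
\mathcal R_{\rm fix}\ge\frac{c}{\log^2(NL)}\cdot\frac{\sigma^2+\sqrt{\phi(\bar n)}}{\bar np}.
$$

When $\bar n=n$, the procedure can be run after the fact on data from an ordinary survey. The rate is then

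$$
\frac1n+\frac{\sigma^2+\sqrt{\phi(n)}}{np},
$$

which gives the cube-root threshold stated in Section 1.

When $n\ge\bar n/\phi(\bar n)$, the last term of (1) dominates, which gives the other two consequences. For example, take $\sigma=0$, $p=\rho=1$ and $m=n=L^2$. Up to logarithms, the minimax error is $m^{-1}$, while every nonadaptive strategy has error at least $m^{-3/4}$. Heinrich (2023) found a polynomial advantage of adaptivity for computing vector means under entrywise norm constraints, without nonresponse. Theorem 3 shows that approximate low rank also produces one.

The theorem also determines how short the interview can be. For fixed $p$ and $\rho$, the rate $1/n$ is attained with an average of about $1+L/\sqrt n+\sigma^2L$ questions per respondent. Up to logarithms, fewer do not suffice.

## 4 Concluding Remarks

We have determined the minimax error for the means of a bounded, approximately low-rank population under independent item nonresponse, up to logarithmic factors. The result gives the joint effect of the number of respondents, the number of questions and the response rate.

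Several issues remain. First, the procedure may return to a respondent many times. Theorem 3 shows that some adaptivity is necessary, but not how much. We have not optimized the constants or logarithms, and we report no numerical study. Second, the lower bounds concern the nuclear norm class (2), and a class defined by exact rank may admit smaller errors. Third, our proofs use independence of the response indicators, and they do not provide a limiting distribution.

## Supplementary Materials

### S1 Accuracy of a Sweep

**Lemma 1.** *Assume C3. Fix any $n'\times L$ matrix $\mathbf A'$, and put*

$$
G=72|\mathcal T|D\log(D)\,(n'L+4\|\mathbf A'\|_*^2)/p.
$$

*Conditionally on the history before the sweep,*

$$
E\sum_{\text{open, not asked}}(f_{ij}-y'_{ij})^2\le4\chi\|\mathbf Y'-\mathbf A'\|_F^2+JG/\kappa. \tag{5}
$$

*The expected sum over all open cells is at most the right side of (5) plus $6\sqrt G$.*

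*Proof.* If $\|\mathbf A'\|_*>\|\mathbf Y'\|_*$, replace $\mathbf A'$ by $\mathbf Y'$, which only lowers the bounds. Since $\|\mathbf Y'\|_*\le\sqrt L\sqrt{n'L}$, there is then a $\tau\in\mathcal T$ with

$$
\|\mathbf A'\|_*\le\tau,\qquad \tau^2\le n'L+4\|\mathbf A'\|_*^2.
$$

Fix a round that begins with $h$ waiting cells.

*Step 1: scores.* The scores of all cells sum to at most $|\mathcal T|D$. At each step more than $h/2$ cells are waiting, and $b-1<h/\kappa\le h/4$. Hence more than $h/4$ cells have a score at least as large as the largest score in the batch. Every cell in the batch therefore has $w_{ij}\le\omega$.

*Step 2: error on the answered cells.* Index the answered cells of the round by $t$. Write $y_t$, $a_t$ and $u_t$ for the answer, the entry of $\mathbf A'$ and the $\tau$th forecast. Put $g_t=(u_t-y_t)/(2\tau\omega)$.

Because $\mathbf P_\tau$ is positive semidefinite, Step 1 gives $|u_t|\le\tau\omega$. Also $\tau\omega\ge4D/\sqrt{n'L}\ge1$. Thus $|g_t|\le1$.

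The update subtracts $g_t\mathbf X_t$ from $\boldsymbol\Theta_\tau$, where $\mathbf X_t$ has ones in positions $(i,n'+j)$ and $(n'+j,i)$ and zeros elsewhere. We have

$$
\operatorname{tr}(\mathbf P_\tau\mathbf X_t)=u_t/\tau,\qquad
\operatorname{tr}(\mathbf P_\tau\mathbf X_t^2)\le\omega.
$$

Apply the Golden–Thompson inequality $\operatorname{tr}e^{\mathbf M+\mathbf M'}\le\operatorname{tr}(e^{\mathbf M}e^{\mathbf M'})$ for symmetric matrices, together with $e^{-x}\le1-x+x^2$ for $|x|\le1$. At the end of the round,

$$
\log\operatorname{tr}e^{\boldsymbol\Theta_\tau}\le\log D+\sum_t(-g_tu_t/\tau+\omega g_t^2).
$$

The left side is at least the largest eigenvalue of $\boldsymbol\Theta_\tau$, which equals the spectral norm of its off-diagonal block. By duality with the nuclear norm, this is at least $-\sum_tg_ta_t/\tau$. Rearranging and multiplying by $4\tau^2\omega$ gives

$$
2\sum_t(u_t-y_t)(u_t-a_t)\le4\tau^2\omega\log D+\sum_t(u_t-y_t)^2 .
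$$

Write $u_t-a_t=(u_t-y_t)+(y_t-a_t)$ and use $2xx'\ge-x^2/2-2x'^2$. It follows that

$$
\sum_t(u_t-y_t)^2\le4\sum_t(y_t-a_t)^2+8\tau^2\omega\log D.
$$

Clipping does not increase the error. For $|y|\le1$, the function $x\mapsto\exp\{-(x-y)^2/8\}$ is concave on $[-1,1]$. The exponentially weighted average therefore loses at most $8\log|\mathcal T|$ against any one forecaster (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Since $\tau^2\omega\ge8|\mathcal T|$, this loss is at most $\tau^2\omega\log D$. Hence, on every path,

$$
\sum_t(f_t-y_t)^2\le4\sum_t(y_t-a_t)^2+9\tau^2\omega\log D. \tag{6}
$$

*Step 3: error on all cells of the round.* Given the past, each cell of the current batch is asked and answered with probability $p_{ij}/b\in[p/b,\chi p/b]$. Take expectations in (6), multiply by $b/p$, and use $b/h\le2/\min(h,\kappa)$. With sums over the cells removed in this round,

$$
E\sum(f_{ij}-y'_{ij})^2\le4\chi E\sum(y'_{ij}-a'_{ij})^2+\frac G{\min(h,\kappa)}. \tag{7}
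$$

*Step 4: summing over rounds.* The successive values of $h$ are nonrandom, and each is at most half the previous one. Unasked cells occur only in rounds with $h>\kappa$, so summing (7) over those rounds proves (5).

Over rounds with $\sqrt G<h\le\kappa$, the last terms of (7) sum to at most $2\sqrt G$. The remaining rounds contain at most $\sqrt G$ cells in total, each with squared error at most 4. Different rounds remove disjoint sets of cells, so the second claim follows. ∎

### S2 Proof of Theorem 1

We work with the rows multiplied by $v_i$, keeping the notation $y_{ij}$. The final multiplication by $c_\pi$ turns the mean over $U_0$ into $\widehat{\boldsymbol\theta}_{HT}$ and contributes the factor $c_\pi^2$.

*Step 1: a martingale decomposition.* Let $M_s$ denote the average of the rows in $U_s$. Let $\mathbf Z^{(s)}$ equal $z_{ij}$ on cells asked by the end of wave $s$, and $y_{ij}$ elsewhere. Set $\mathbf Z^{(-1)}=\mathbf Y$.

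On the rows $U_s$, put $\boldsymbol\Delta^{(s)}=\mathbf Z^{(s)}-\widehat{\mathbf Y}^{(s)}$. This matrix equals $y_{ij}-f^{(s)}_{ij}$ on unasked cells and zero elsewhere. In particular, $\boldsymbol\Delta^{(K)}=\mathbf 0$. Substitution in (4) gives

$$
\widehat{\boldsymbol\theta}-M_0\mathbf Y
=\sum_{s=0}^KM_s(\mathbf Z^{(s)}-\mathbf Z^{(s-1)})
+\sum_{s=1}^K(M_s-M_{s-1})\boldsymbol\Delta^{(s-1)}. \tag{8}
$$

In the first sum, a cell asked in wave $s$ contributes $n_s^{-1}(r_{ij}/p_{ij}-1)(y_{ij}-c_{ij})$ to coordinate $j$. This has mean zero given everything that precedes the response. Each term of the second sum has mean zero given everything that precedes the draw of $U_s$. In chronological order, all these terms are martingale differences. This proves conditional unbiasedness, and shows that their variances add.

Define

$$
X_j=\sum_{s=0}^K\ \sum_{i:\,(i,j)\text{ asked in wave }s}\frac{(y_{ij}-c_{ij})^2}{n_s^2},
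$$

$$
V=\frac1{n^2}E\sum_{i\in U_0}\sum_j(y_{ij}-f^{(0)}_{ij})^2
+\sum_{s=1}^K\frac{E\|\boldsymbol\Delta^{(s-1)}\|_F^2}{n_{s-1}n_s}.
$$

For a cell asked in wave $s\ge1$, the difference $y_{ij}-c_{ij}$ is an entry of $\boldsymbol\Delta^{(s-1)}$ in a row of $U_s$. Each row of $U_{s-1}$ is retained with probability $n_s/n_{s-1}$. Hence $\sum_jEX_j\le V$.

The first sum in (8) therefore has total variance at most $(1/p-1)V$. By the variance formula for simple random sampling, the second has total variance at most $V$. It remains to prove

$$
V/(pL)\le CB. \tag{9}
$$

*Step 2: elementary cases.* We have $K\le\lceil\log_2n\rceil$ and $n_{s-1}\le2n_s$. For $1\le s<K$, we also have $n_{s-1}\ge2n_s-1\ge3n_s/2$. Thus

$$
\sum_{s=0}^K\frac1{n_s}\le\frac4{n_K}\le\frac{16}{\bar n}. \tag{10}
$$

All squared prediction errors are at most 4, so $V/L\le C/\bar n$. This proves (9) if $\phi(\bar n)=1$. It also proves (9) if $\kappa<4$, because then $\phi(\bar n)\ge1/\bar n\ge1/m\ge c\ell^{-2}$.

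We may now assume that $\kappa\ge\max\{4,m/(4JK)\}$ and $\phi(n)\le\phi(\bar n)<1$.

*Step 3: the main case.* Take $\mathbf A$ from (2). Let $\mathbf A_s$ consist of its rows in $U_s$, multiplied by $v_i$, and define $\mathbf Y_s$ in the same way from the population matrix. Unit $i$ belongs to $U_s$ with probability $\pi_in_s/n$, and $v_i^2\pi_in_s/n\le n_s/N$. Therefore

$$
E\,\mathbf A_s^{\rm T}\mathbf A_s\preceq\frac{n_s}N\mathbf A^{\rm T}\mathbf A,
\qquad
E\|\mathbf Y_s-\mathbf A_s\|_F^2\le\sigma^2n_sL.
$$

On positive semidefinite matrices, the function

$$
(\operatorname{tr}\mathbf S^{1/2})^2=\inf_{\mathbf W\succ0}\operatorname{tr}(\mathbf W)\operatorname{tr}(\mathbf S\mathbf W^{-1})
$$

is concave and increasing. Jensen's inequality gives $E\|\mathbf A_s\|_*^2\le\rho n_sL$. The constant $G_s$ of Lemma 1 in wave $s$ thus satisfies

$$
EG_s\le C\ell^2\rho\,n_sL(n_s+L)/p.
$$

By (5),

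$$
\frac{E\|\boldsymbol\Delta^{(s)}\|_F^2}{n_sL}\le\delta_s:=4\chi\sigma^2+\frac{C\ell^5\rho(n_s+L)}{pm}.
$$

Use the second claim of Lemma 1 for wave 0, and then (10):

$$
\frac VL\le\frac{6\sqrt{EG_0}}{n^2L}+\frac{\delta_0}n+\sum_{s=1}^K\frac{\delta_{s-1}}{n_s}
\le\frac{C\ell\sqrt{\phi(n)}}n+\frac{C\chi\sigma^2}{\bar n}+\frac{C\ell^5\rho}{pm}\Big(K+\frac L{\bar n}\Big).
$$

Since $m=\bar nL$, the last term is at most $C\ell^6\phi(\bar n)/\bar n$. This proves (9). ∎

### S3 Proof of Theorem 2

The sweeps do not use the response probabilities, so (8) and (9) remain valid. Write

$$
\frac{r_{ij}}{\widehat p_{ij}}-1=\frac{r_{ij}-p_{ij}}{\widehat p_{ij}}+\Big(\frac{p_{ij}}{\widehat p_{ij}}-1\Big).
$$

The first terms, together with the subsampling terms of (8), are martingale differences with total variance at most $2\chi V/p$.

Let $T_j$ be the contribution of the second terms to coordinate $j$. Let $\Xi_j=\sum(\sqrt{p_{ij}}-\sqrt{\widehat p_{ij}})^2$, summed over the asked cells of column $j$. Both probabilities lie in $[p,\chi p]$, so the Cauchy–Schwarz inequality gives

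$$
T_j^2\le(4\chi/p)X_j\Xi_j. \tag{11}
$$

We control $\Xi_j$ by a volume argument as in Hazan, Agarwal and Kale (2007), followed by a Hellinger argument as in Zhang (2006).

Let $\mathcal L(\boldsymbol\eta)$ be the likelihood of the at most $n$ indicators seen in column $j$, and let $\boldsymbol\eta^*\in\mathcal K$ be the truth. The function $\mathcal L$ is log-concave and lies in $[p^n,1]$ on $\mathcal K$. Consequently, $\mathcal L\ge p\,\mathcal L(\boldsymbol\eta^*)$ on the set $(1-1/n)\boldsymbol\eta^*+\mathcal K/n$. This set has prior mass at least $n^{-(d+1)}$.

The product of the predictive probabilities of the observed indicators equals the prior mean of $\mathcal L$. Its ratio $\Lambda$ to $\mathcal L(\boldsymbol\eta^*)$ therefore satisfies

$$
\Lambda\ge pn^{-(d+1)}\ge n^{-(d+2)}.
$$

When cell $(i,j)$ is asked, the conditional mean of the new factor in $\sqrt\Lambda$ is

$$
\sqrt{p_{ij}\widehat p_{ij}}+\sqrt{(1-p_{ij})(1-\widehat p_{ij})}
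\le\exp\{-(\sqrt{p_{ij}}-\sqrt{\widehat p_{ij}})^2/2\}.
$$

Thus $E(\sqrt\Lambda\,e^{\Xi_j/2})\le1$, and

$$
\Pr\{\Xi_j>(d+2)\log n+x\}\le e^{-x/2}.
$$

By (10), $X_j\le16$. Integrating the tail from $x=4\log n$ gives

$$
E(X_j\Xi_j)\le(d+6)\log(n)\,EX_j+32n^{-2}.
$$

Sum (11) over $j$. The theorem follows from $\sum_jEX_j\le V$, (9) and $1/(pn^2)\le\phi(\bar n)/(\bar np)$. ∎

### S4 Proof of Theorem 3

For the upper bound, use Theorem 1 with simple random sampling. Then $c_\pi=\chi=1$ and $L^{-1}E\|\widehat{\boldsymbol\theta}_{HT}-\boldsymbol\theta\|^2\le1/n$.

For the lower bounds, fix a strategy with maximum risk $R$. We may clip its output to $[-1,1]^L$, and extend it to all real matrices while keeping its limits on rows and questions.

We use several priors on $\mathbf Y$. When a cell is asked, its response indicator is independent of the past and of the prior draw. Hence, in any set of cells determined by that draw, the expected number of answers is $p$ times the expected number of questions.

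**(a) The sampling term.** Form $2n$ groups of $\lfloor N/(2n)\rfloor$ rows. Fill each group with one independent random sign, and set the other rows to zero. The matrix has rank one, so it lies in the class.

At least $n$ signs are never seen. Given the data, they remain independent and uniform, and each has coefficient at least $1/(4n)$ in every $\theta_j$. Therefore

$$
R\ge1/(16n). \tag{12}
$$

**(b) Unknown respondent types.** Take $a,\delta\in(0,1]$ and an integer $1\le k\le\delta N$. Draw $k$ independent uniform vectors from $\{-a,a\}^L$. Copy each into $\lfloor\delta N/k\rfloor$ rows, set the other rows to zero, and permute the rows uniformly. Then

$$
\|\mathbf Y\|_F^2\le a^2\delta NL,\qquad \|\mathbf Y\|_*^2\le ka^2\delta NL.
$$

Suppose the expected number of answers from nonzero rows is at most $kL/2$. On average, at least $kL/2$ of the $kL$ signs are then unseen. Given the data and the permutation, the unseen signs are independent and uniform. Each enters its column mean with coefficient at least $a\delta/(2k)$. The Bayes risk is therefore at least

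$$
a^2\delta^2/(8k). \tag{13}
$$

First choose

$$
\delta=1,\qquad k=\lceil2\bar np\rceil\le3\bar np,\qquad a^2=\max\{\sigma^2,\min(1,\rho/k)\}.
$$

Condition (2) holds with $\mathbf A=\mathbf 0$ or $\mathbf A=\mathbf Y$. The expected number of answers is at most $pm\le kL/2$. Thus

$$
R\ge\frac c{\bar np}\Big[\sigma^2+\min\Big\{1,\frac\rho{p\bar n}\Big\}\Big]. \tag{14}
$$

Next choose

$$
\delta=\min\{1,\sqrt{\rho/(np)}\},\qquad k=\lceil4\delta np\rceil,\qquad a^2=1/5.
$$

Since $\delta np\ge1$, we have $k\le5\delta np\le\delta N$ and $ka^2\delta\le\rho$. Each newly contacted row is nonzero with conditional probability at most $\delta N/(N-n)\le2\delta$. The expected number of answers from nonzero rows is thus at most $2\delta npL\le kL/2$. By (13),

$$
R\ge\frac c{np}\min\Big\{1,\sqrt{\frac\rho{pn}}\Big\}. \tag{15}
$$

A nonadaptive strategy asks at most $\delta\bar nL$ cells in nonzero rows on average. For such a strategy, the same argument gives (15) with $\bar n$ in place of $n$.

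**(c) Items that cannot predict one another.** Put $\lambda=\log(NL)$ and take an integer $1\le t\le L$. Set

$$
k=\lceil64(pt+\lambda)\rceil,\qquad
\beta^2=\min\Big\{1,\frac{\rho L}{(k+1)t}\Big\},\qquad
a^2=\frac{\beta^2}{40\lambda}.
$$

Choose a uniformly random set $H$ of $t$ columns. The other columns are zero. On $H$, row $i$ equals

$$
a(\boldsymbol\mu+\mathbf W\boldsymbol\xi_i).
$$

Here $\boldsymbol\mu\sim N(\mathbf 0,\mathbf I_t)$, $\boldsymbol\xi_i\sim N(\mathbf 0,\mathbf I_k)$, and $\mathbf W$ is a $t\times k$ matrix with $N(0,1/k)$ entries, all independent.

Suppose the expected number of questions in $H$ is at most $\nu t$, where $2/p\le\nu\le n$. We claim that

$$
R\ge\frac{ca^2t}{L\nu p}. \tag{16}
$$

*The Bayes risk.* Let $O_i=\{j\in H:r_{ij}=1\}$, whether or not these cells are asked, and write $\mathbf W_S$ for the rows of $\mathbf W$ indexed by $S$. The Chernoff bound gives

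$$
\Pr(|O_i|>k/4)\le\exp\{(e-1)pt-k/4\}\le e^{-k/8}.
$$

For fixed $S$, the smallest singular value of $\mathbf W_S$ is below $1-\sqrt{|S|/k}-x$ with probability at most $e^{-kx^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=1/4$. The event

$$
\mathcal E=\{\mathbf W_{O_i}\mathbf W_{O_i}^{\rm T}\succeq\mathbf I/16\text{ for all }i\le N\}
$$

then has probability at least $1-2Ne^{-k/32}\ge1/2$.

Condition on $H$, $\mathbf W$, all response indicators and the strategy's randomization, and suppose $\mathcal E$ holds. Let $S_i\subset O_i$ be the answered items of row $i$ in $H$, and let $M=\sum_i|S_i|$. The choice of questions depends on $\mathbf Y$ only through the answers already seen, so it does not alter the likelihood. The posterior of $\boldsymbol\mu$ is therefore Gaussian, with precision matrix

$$
\mathbf I_t+\sum_i(\mathbf W_{S_i}\mathbf W_{S_i}^{\rm T})^{-1},
$$

where each inverse is padded with zeros. This matrix has trace at most $t+16M$, so its inverse has trace at least $t^2/(t+16M)$. Since $EM\le\nu pt$, the Cauchy–Schwarz inequality gives

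$$
E\|\widehat{\boldsymbol\theta}_H-a\boldsymbol\mu\|^2
\ge\frac{a^2t^2\Pr(\mathcal E)^2}{t+16EM}\ge\frac{a^2t}{68\nu p}.
$$

On the other hand,

$$
E\|\boldsymbol\theta_H-a\boldsymbol\mu\|^2=\frac{a^2t}N\le\frac{a^2t}{100\nu p}.
$$

By the triangle inequality in $L^2$, the Bayes risk per item is at least $ca^2t/(L\nu p)$.

*Restriction to the class.* The matrix $\mathbf Y$ has rank at most $k+1$. If all its entries have absolute value at most $\beta$, then

$$
\|\mathbf Y\|_*^2\le(k+1)\beta^2Nt\le\rho NL,
$$

so $\mathbf Y$ lies in the class.

A row of $\mathbf W$ has norm above 2 with probability at most $e^{-k/2}$. Otherwise, the corresponding entries of $\mathbf Y$ are conditionally centered normal with variance at most $5a^2$. The probability of leaving the class is thus at most

$$
Le^{-k/2}+2NLe^{-4\lambda}\le N^{-2}.
$$

The loss has second moment bounded by an absolute constant. By the Cauchy–Schwarz inequality and (12), the Bayes risk is at most $R+C/N\le C'R$. This proves (16).

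*Two choices of $t$.* First take $t=L$ and $\nu=\bar n$. Since $\rho\ge1$, we have $\beta^2\ge c\lambda^{-1}\min\{1,\rho/(pL)\}$. Hence

$$
R\ge\frac c{\lambda^2\bar np}\min\Big\{1,\frac\rho{pL}\Big\}. \tag{17}
$$

Next take $t=\lfloor\min(L,\sqrt{\rho L/p})\rfloor\ge1$ and $\nu=n$. Then $(k+1)t\le C(pt^2+\lambda t)\le C\lambda\rho L$, so $\beta^2\ge c/\lambda$. Hence

$$
R\ge\frac c{\lambda^2np}\min\Big\{1,\sqrt{\frac\rho{pL}}\Big\}. \tag{18}
$$

A nonadaptive strategy asks at most $mt/L=\bar nt$ cells in $H$ on average. For such a strategy, (18) holds with $\bar n$ in place of $n$.

**(d) Conclusion.** For every $x>0$,

$$
\phi(x)\le\min\{1,\rho/(px)\}+\min\{1,\rho/(pL)\}.
$$

Adding (12), (14), (15), (17) and (18) gives $R\ge c\Psi/\lambda^2$. Adding (14) and the nonadaptive forms of (15) and (18) gives the bound on $\mathcal R_{\rm fix}$. ∎
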